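\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp misclassification bounds for sparse deep learning\\ with smooth activations and arbitrarily small margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai (2024) bounds the error of a Gibbs posterior on sparse deep networks by $(1+3C')R^*$ plus a remainder, where $R^*$ is the error of the best network. The bound assumes that the hinge risk of that network is at most $1+C'$ times its error. With the same prior and a different empirical loss, we remove this assumption and obtain leading constant one. For tanh, logistic, softplus, SiLU and GELU networks with $S$ bounded coefficients and $U$ units, the remainder under low noise is $SU^2/n$ up to logarithms, whenever the inputs have a bounded density. The bound on the density enters only through an iterated logarithm. The best margin-free remainder previously known to us is $S^2U^2/n$, from the work of Karpinski and Macintyre. For arbitrary input laws and analytic activations, we show that a margin $\delta$ costs $S\log\log(1/\delta)/n$ instead of $S\log(1/\delta)/n$, and that this is optimal over analytic activations. The proofs count label patterns through the volume of a complex analytic set.
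\end{abstract}

\section{Introduction}

Statistical guarantees for deep classifiers are now available in many settings. Kim et al.\ (2021) and Zhang et al.\ (2025) obtain fast rates for ReLU networks trained with the hinge loss, under smoothness conditions on the data distribution. On the Bayesian side, spike-and-slab priors on networks were analysed by Polson and Ro\v ckov\'a (2018) and Ch\'erief-Abdellatif (2020). Wang and Yang (2026) bound the excess squared and logistic risks of Gibbs posteriors using singular learning theory.

Mai (2024) compares a Gibbs posterior with the best network $\theta^*$ of a given architecture, for a general Lipschitz activation. For $S$ nonzero coefficients, depth $L$ and width $D$, the main result (Theorem 3 there) states that, under a low-noise condition and with probability at least $1-2\epsilon$,
\begin{equation}\label{mai}
\int R\,d\hat\rho_\lambda\le(1+3C')R^*+c'\,\frac{S(L\log D+\log n)+\log(1/\epsilon)}{n}.
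\end{equation}
It requires the empirical hinge risk of $\theta^*$ to be at most $1+C'$ times its empirical error. We call this the \emph{hinge condition}. It forces $\theta^*$ to have a margin of constant order on all but a fraction $O(C'R^*)$ of the data. Even then, \eqref{mai} does not tend to $R^*$ when $R^*>0$.

Two standard routes lead to the leading constant one. The first discretizes the parameters. It needs $\theta^*$ to have some margin $\delta$, and it costs $S\log(1/\delta)/n$. The second combines a bound on the growth function with a fast-rate inequality, as in Massart and N\'ed\'elec (2006), and needs no margin. For ReLU it gives $SL/n$ up to logarithms (Bartlett et al., 2019), and we claim nothing new in that case. For smooth activations it is far more expensive. The best general bound we know of is that of Karpinski and Macintyre (1997), which gives $S^2U^2/n$ for $U$ units, and so $S^4/n$ in the worst case. The known lower bound on the VC dimension is quadratic in $S$ (Koiran and Sontag, 1997). Better upper bounds exist for one hidden layer and discrete inputs (Bartlett and Williamson, 1996).

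We improve on both routes. For the usual smooth activations and inputs with a bounded density, we obtain the remainder $SU^2/n$ with no hinge condition and no margin, which gains a factor $S$. For every analytic activation and every input law, we reduce the cost of a margin to $S\log\log(1/\delta)/n$. The remainder in \eqref{mai} is then kept for margins as small as $\exp(-nD^L)$. Our method also satisfies \eqref{mai} under Mai's assumptions.

Unlike the bound of Karpinski and Macintyre, our margin-free result uses bounded coefficients, as \eqref{mai} does, and a density. It is therefore not a bound on the VC dimension. We do not know whether the factor $U^2$ is necessary, and we do not address computation.

The gain arises as follows. Karpinski and Macintyre apply Khovanskii's theorem to the network evaluated at $S$ inputs at once. This involves $SU$ transcendental functions, and their number enters quadratically. We apply that theorem to one input at a time. The different inputs are then combined by a volume estimate, which uses only boundedness and analyticity.

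Section~\ref{s2} sets up the problem and the method. Section~\ref{s3} states the results, and Section~\ref{s4} proves them.

\subsubsection*{Notations}
We write $\|f\|_\infty$ for the supremum norm on $[-1,1]^d$, and $|\cdot|$ for the Euclidean norm. The letter $c$ denotes positive constants that may change from line to line. They depend only on the constants $\tau,\kappa$ of the activation, introduced below.

A \emph{Pfaffian chain} of length $q$ and degree $\alpha$ on an open subset of $\R^k$ is a list of real analytic functions $g_1,\dots,g_q$ such that each $\partial g_j/\partial y_i$ is a polynomial of degree at most $\alpha$ in $(y,g_1,\dots,g_j)$.

On complex spaces, $dd^c=\frac{i}{2\pi}\partial\bar\partial$. The Euclidean form is $\omega=dd^c|w|^2$, and the Fubini--Study form is $\omega_{\rm FS}=dd^c\log(1+|w|^2)$. They satisfy $\omega_{\rm FS}\ge(1+|w|^2)^{-2}\omega$.

\section{Problem and method}\label{s2}

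\subsection{Problem statement}
We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[-1,1]^d\times\{-1,1\}$. We denote expectation over $(X,Y)$ by $P$ and the sample average by $P_n$. For a network $f_\theta$ and $\delta\in[0,1]$, put
\[
\ell^\delta_\theta(x,y)=\mathbf 1\{yf_\theta(x)\le\delta\},\qquad \ell_\theta=\ell^0_\theta,\qquad R(\theta)=P\ell_\theta,\qquad r_n^\delta(\theta)=P_n\ell^\delta_\theta .
\]
Thus a zero output counts as an error.

\subsection{Deep neural networks}
Given an activation $\sigma$, let $x^{(0)}=x$ and
\[
x^{(l)}=\sigma(A_lx^{(l-1)}+b_l)\quad(1\le l<L),\qquad f_\theta(x)=A_Lx^{(L-1)}+b_L .
\]
There are $L\ge3$ layers, and the hidden ones have width $D\ge\max(d,2)$. The vector $\theta$ lists all $T\le LD(D+1)$ coefficients. Let $\Theta$ be the set of $\theta\in[-C_B,C_B]^T$ with at most $S$ nonzero entries, where $C_B\ge2$. We take $L\le S\le T$, since for $S<L$ every network is constant. Put
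\[
U=\min(S,LD),\qquad \Lambda=\bigl(8C_B\min(S,D+1)\bigr)^L .
\]
At most $U$ hidden units receive a nonzero coefficient. As in Mai (2024), $\theta^*$ is a minimizer of $R$ on $\Theta$, and $R^*=R(\theta^*)$. The Bayes classifier need not be a network.

\subsection{EWA procedure using the empirical margin loss}
We use the exponentially weighted aggregate
\[
\hat\rho_\lambda(d\theta)\propto\exp\{-\lambda r_n^\delta(\theta)\}\,\pi(d\theta).
\]
Let $\hat\rho$ be $\hat\rho_\lambda$ at the first $\lambda\in\{1,2,4,\dots\}$ for which
\begin{equation}\label{temp}
\int r_n^\delta\,d\hat\rho_\lambda\le\min_\Theta r_n^\delta+\frac1n .
\end{equation}
This choice needs no knowledge of the noise. The proofs use only \eqref{temp}, so the results also hold for every minimizer of $r_n^\delta$.

\subsubsection{Sparsity prior}
The prior $\pi$ is the one in Mai (2024). It draws a support $J\subset\{1,\dots,T\}$ of size $S$ uniformly, and then draws the coefficients in $J$ independently and uniformly from $[-C_B,C_B]$. The minimizers of $r_n^\delta$ form a nonempty relatively open subset of $\Theta$, which has positive prior mass. Hence \eqref{temp} holds for all large $\lambda$.

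\begin{remark}
The hinge loss cannot be kept once the hinge condition is dropped. Take $d=1$, $\sigma=\tanh$ and $h=1/(100\Lambda)$. Spread mass $1/3$ uniformly on $[-h,0]$ and mass $2/3$ uniformly on $[0,h]$, and let $Y=\operatorname{sign}X$. Then $R^*=0$.

A network with $R(\theta)<1/3$ vanishes somewhere in $[-h,h]$. By Lemma~\ref{pert}, its empirical hinge risk is at least $0.98$. With probability tending to one, at least $60\%$ of the labels are positive. The hinge risk is then at most $0.86$ on the nonempty open set $B=\{\theta:0.9<f_\theta<1\text{ on }[-h,h]\}$. At every temperature, the hinge posterior therefore gives $B$ at least $\pi(B)$ times the mass of $\{R<1/3\}$. Its error is at least $\pi(B)/6$, which does not depend on $n$.
\end{remark}

\section{Main results}\label{s3}

\subsection{Assumptions}
The first assumption is in force throughout. It is weaker than the corresponding one in Mai (2024).

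\begin{assume}\label{lip}
The activation $\sigma$ is $2$-Lipschitz and $|\sigma(0)|\le1$.
\end{assume}

\begin{assume}[Analytic activation]\label{ana}
For some $\tau\in(0,1]$, the activation extends holomorphically, with $|\sigma'|\le2$, to every disc $\Delta_u=\{z\in\CC:|z-u|<\tau/(1+|u|)\}$, $u\in\R$.
\end{assume}

\begin{assume}[Pfaffian activation]\label{pfa}
For some $\kappa$ and every $u\in\R$, the functions $\re\sigma$ and $\im\sigma$ belong to a Pfaffian chain on $\Delta_u\subset\R^2$ of length and degree at most $\kappa$.
\end{assume}

The tanh, logistic, softplus, SiLU and GELU activations satisfy all three. Each has $|\sigma'|<1.2$ on $\R$ and $\sigma''$ bounded on a strip, which gives Assumption~\ref{ana} for small $\tau$.

For Assumption~\ref{pfa}, consider the holomorphic functions on a disc whose real and imaginary parts lie in a chain. This class is closed under sums, products, primitives and reciprocals of zero-free functions. It is also closed under $h\mapsto e^h$ when $|\im h|<\pi$: adjoin $e^{\re h}$, then $v=\tan(\im h/2)$, then $1/(1+v^2)$. Each of the five activations is built from $z$ and constants by a fixed number of these operations. For GELU, note that $|\im(z^2/2)|\le\tau$ on $\Delta_u$.

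\begin{assume}[Density]\label{den}
The law of $X$ has a density bounded by $M$ with respect to the uniform probability on $[-1,1]^d$.
\end{assume}

\begin{assume}[Low noise]\label{noise}
For some $C\ge1$ and all $\theta\in\Theta$, $P(\ell_\theta-\ell_{\theta^*})^2\le C\,[R(\theta)-R^*]$.
\end{assume}

Assumption~\ref{noise} is the noise condition under which \eqref{mai} was proved.

\subsection{General results}
We treat three cases, each with its own value of a number $H$.
\begin{center}
\begin{tabular}{llll}
Case & Assumptions & Margin & $H$\\ \hline
(a) & \ref{lip} & $0<\delta\le1$ & $\log(1/\delta)$\\
(b) & \ref{lip}, \ref{ana} & $0<\delta\le1$ & $\log\log(e/\delta)$\\
(c) & \ref{lip}, \ref{ana}, \ref{pfa}, \ref{den} & $\delta=0$ & $U^2+\log\log(eM)$
\end{tabular}
\end{center}
Case (a) is standard and is included for comparison. Cases (b) and (c) are the contribution of this paper. Put
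\[
\V=S\bigl[\log(nT\Lambda)+H\bigr],\qquad m_n(\delta)=\frac1n\sum_{i=1}^n\mathbf 1\{0<Y_if_{\theta^*}(X_i)\le\delta\}.
\]
In case (c), $m_n(\delta)=0$.

\begin{theorem}\label{slow}
In each of the three cases, for $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\int R\,d\hat\rho\le R^*+m_n(\delta)+c\sqrt{\frac{\V+\log(1/\epsilon)}{n}} .
\]
\end{theorem}

The low-noise condition gives our main result.

\begin{theorem}\label{fast}
Suppose that Assumption~\ref{noise} also holds. In each of the three cases, with probability at least $1-\epsilon$,
\[
\int R\,d\hat\rho\le R^*+2m_n(\delta)+cC\,\frac{\V+\log(1/\epsilon)}{n}.
\]
In particular, in case (c),
\[
\int R\,d\hat\rho\le R^*+cC\,\frac{S\bigl[U^2+L\log C_B+\log(nT)+\log\log(eM)\bigr]+\log(1/\epsilon)}{n}.
\]
\end{theorem}

When $R^*=0$, Assumption~\ref{noise} holds with $C=1$.

\begin{corollary}
In case (c), if $R^*=0$, then $\int R\,d\hat\rho\le c\,[\V+\log(1/\epsilon)]/n$ with probability at least $1-\epsilon$.
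\end{corollary}

In the same noiseless situation, the hinge condition demands $Y_if_{\theta^*}(X_i)\ge1$ for every $i$.

\begin{remark}
Theorem~\ref{fast} implies the bound \eqref{mai} for $\hat\rho$. The empirical hinge risk of $\theta^*$ is at least $r_n^0(\theta^*)+(1-\delta)m_n(\delta)$. So the hinge condition gives $2m_n(1/5)\le\frac52C'r_n^0(\theta^*)$. By Bernstein's inequality, $r_n^0(\theta^*)\le\frac65R^*+c\log(1/\epsilon)/n$ with probability at least $1-\epsilon$. Finally, $\log(nT\Lambda)\le c\,[L\log(C_BD)+\log n]$.
\end{remark}

The dependence on $\delta$ cannot be improved in case (a) or in case (b), uniformly over the activations they allow.

\begin{proposition}\label{lower}
Let $L=3$, $D=d=S-2\ge2$ and $n\ge2$. There are absolute constants $c_0,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. In case (a), and in case (b) with $\tau=1$, there is an activation for which every learning rule has expected error at least $c_0\min(1,SH/n)$ under some law with $Yf_{\theta^*}(X)>\delta$ almost surely.
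\end{proposition}

\subsection{Rates in specific settings}
In this subsection the activation satisfies Assumptions~\ref{lip}--\ref{pfa}, Assumption~\ref{noise} holds, and $C$, $C_B$, $\epsilon$ are fixed. The rates follow by substitution in Theorem~\ref{fast}.

\subsubsection*{Low-dimension setup}
\begin{example}
Take a fully connected network, so that $S=T\le2LD^2$ and $U\le LD$. For fixed $M$, case (c) gives an excess error of order
\[
(L^3D^4+LD^2\log n)/n .
\]
The bound of Karpinski and Macintyre has $L^4D^6$ in place of $L^3D^4$. If instead $\PP(0<Yf_{\theta^*}(X)\le\delta)\le1/n$ for $\delta=\exp(-nD^L)$, then case (b) gives $S(L\log D+\log n)/n$ for any input law. This is the remainder of \eqref{mai}, with leading constant one. At this margin, case (a) is vacuous.
\end{example}

\subsubsection*{High-dimensional setup}
\begin{example}
Let $D=d>n$ and $X=(1-h)X_0+hX'$, where $0<h\le1$. Here $X_0$ has an arbitrary law on the cube, and $X'$ is uniform and independent of $X_0$. Then $M\le h^{-d}$, and case (c) gives an excess error of order
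\[
S\bigl[S^2+\log d+\log\log(e/h)\bigr]/n .
\]
A perturbation of size $h=\exp(-\exp(S^2))$ is thus enough to obtain the rate $(S^3+S\log d)/n$.
\end{example}

\subsection{Architecture design via model selection}\label{ms}
The architecture and the margin can be chosen by hold-out, a standard device (Massart, 2007). Consider $G$ candidates $(S_j,L_j,D_j,\delta_j)$, each covered by one of the three cases, with complexities $\V_j$. Draw $\hat\theta_j$ from the $j$th posterior. Let $\hat\theta$ be the draw with the fewest errors on a second, independent sample of size $n$.

\begin{theorem}\label{select}
Let $\theta^*$ minimize $R$ over the union of the $G$ parameter sets, and let Assumption~\ref{noise} hold on that union. Then
\[
\E R(\hat\theta)\le R^*+\min_j\Bigl\{4\,\PP\bigl(0<Yf_{\theta^*}(X)\le\delta_j\bigr)+cC\,\frac{\V_j+\log G}{n}\Bigr\},
\]
where the minimum is over the candidates whose architecture can represent $f_{\theta^*}$.
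\end{theorem}

\section{Proof}\label{s4}

Consider families $\ell_\theta^-\le\ell_\theta^+$ of $\{0,1\}$-valued functions, jointly Borel in $(\theta,x,y)$. We say that the pair has \emph{size} at most $N$ if, for any $2n$ points $(x_i,y_i)$, there is a set of at most $N$ vectors in $\{0,1\}^{2n}$ with this property: for every $\theta$, some $v$ in the set satisfies
\[
\ell^-_\theta(x_i,y_i)\le v_i\le\ell^+_\theta(x_i,y_i)\qquad\text{for all }i .
\]
The main work is the following bound.

\begin{proposition}\label{size}
In each of the three cases there are functions $\ell^-_\theta\le\ell_\theta$ such that $P(\ell_\theta-\ell^-_\theta)\le1/n$ for all $\theta\in\Theta$, and the pair $(\ell^-_\theta,\ell^\delta_\theta)$ has size at most $e^{c\V}$.
\end{proposition}

\subsection*{Proof for slow rate}
\begin{proof}[Proof of Theorem~\ref{slow}]
Fix $\varsigma\in(0,1/2]$ and apply Lemma~\ref{sym} to the pair in Proposition~\ref{size}. The function $u\mapsto u-\varsigma u^2$ is $2$-Lipschitz on $[-1,1]$. Hence, for all $\theta\in\Theta$,
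\begin{equation}\label{master}
R(\theta)-R^*-\varsigma P(\ell_\theta-\ell_{\theta^*})^2\le r_n^\delta(\theta)-r_n^0(\theta^*)+\frac2n+W,
\end{equation}
where $\E e^{\varsigma nW/4}\le e^{c\V}$. By \eqref{temp}, the $\hat\rho$-integral of the right side is at most $m_n(\delta)+3/n+W$. By Markov's inequality, with probability at least $1-\epsilon$,
\begin{equation}\label{tail}
W\le\frac{4[c\V+\log(1/\epsilon)]}{\varsigma n}.
\end{equation}
Bound $P(\ell_\theta-\ell_{\theta^*})^2$ by $1$ and take $\varsigma^2=[\V+\log(1/\epsilon)]/n$. If this $\varsigma$ exceeds $1/2$, the theorem is trivial.
\end{proof}

\subsection*{Proof for fast rate}
\begin{proof}[Proof of Theorem~\ref{fast}]
Take $\varsigma=1/(2C)$. By Assumption~\ref{noise}, the left side of \eqref{master} is at least $[R(\theta)-R^*]/2$. Integrating gives
\begin{equation}\label{fastW}
\int R\,d\hat\rho-R^*\le2m_n(\delta)+6/n+2W,
\end{equation}
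and \eqref{tail} gives the first claim. For the second, $L\le U$ and $\min(S,D+1)\le U$ imply $\log\Lambda\le L\log C_B+cU^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
For an integer $B\ge1$, let $\beta=2\pi4^B$ and $\sigma(z)=h\sin(\beta z)$. Take $h=1/\beta$ in case (a) and $h=e^{-\beta}/\beta$ in case (b). The required assumptions hold.

Given signs $y_0,\dots,y_{B-1}$, the set $\{u:y_b\sin(2\pi4^bu)\ge1/2\}$ consists of closed intervals of length $4^{-b}/3$, repeated with period $4^{-b}$. Each of them contains an interval of the next level. So some $u\in[0,1]$ lies in all $B$ sets.

Apply this to each coordinate of $u\in[0,1]^d$. The networks $\sigma(\sigma(u\cdot x))$, which have $S$ coefficients, then realize every labelling of the $dB$ points $4^{b-B}e_j$. Since $h\beta\le1$, they do so with margin at least $h^2\beta/4$. The largest $B$ for which this exceeds $\delta$ is of order $H$.

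On $V$ shattered points with $2\le V\le n+1$, every rule has expected error at least $(1-1/n)(V-1)/(2en)$ under some noiseless law (Devroye et al., 1996, Theorem 14.1). Take $V=\min(dB,n+1)$.
\end{proof}

\subsection*{Proof of Section~\ref{ms}}
\begin{proof}[Proof of Theorem~\ref{select}]
Condition on the draws. Apply Lemma~\ref{sym} to their $G$ losses on the second sample, with $\ell^-=\ell^+$ and $\varsigma=1/(2C)$. Jensen's inequality gives $\E W\le8C\log G/n$. Since $\hat\theta$ makes no more errors than $\hat\theta_j$ on that sample,
\[
\E R(\hat\theta)-R^*\le2\,[\E R(\hat\theta_j)-R^*]+16C\log G/n .
\]
Now take expectations in \eqref{fastW} for the $j$th candidate, where $\E W\le cC\V_j/n$.
\end{proof}

\subsection*{Proof of Proposition~\ref{size}}
There are at most $T^S$ supports, so it is enough to bound the size for one support $J$. We identify its parameters with $\Theta_J=[-C_B,C_B]^S$. Fix $2n$ points $(x_i,y_i)$. In cases (a) and (b) we take $\ell^-_\theta=\ell_\theta$.

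\medskip\noindent\emph{Case (a).}
Cover $\Theta_J$ in the supremum norm, at radius $\delta/(2\Lambda)$, by at most $(1+2C_B\Lambda/\delta)^S$ points $\theta_0\in\Theta_J$. By Lemma~\ref{pert}, the vectors $v_i=\mathbf 1\{y_if_{\theta_0}(x_i)\le\delta/2\}$ suffice.

\medskip
For the other cases, put
\begin{equation}\label{radius}
r=\tau/(8\Lambda^2).
\end{equation}
The box $\Theta_J$ is covered by $(1+2C_B\sqrt S/r)^S\le e^{c\V}$ Euclidean balls of radius $r/2$ with centres in $\Theta_J$. It is enough to treat one of them, with centre $\theta_0$. Write $\theta=\theta_0+r\zeta$, and let $\zeta$ range over the complex ball $|\zeta|<2$.

\medskip\noindent\emph{Case (b).}
By Lemma~\ref{pert}, the functions
\[
F_i(\zeta)=\frac{y_if_\theta(x_i)-\delta/2}{3\Lambda}
\]
are holomorphic and bounded by $1$ on this ball. Apply Lemma~\ref{count} with $\mu$ the identity, $\nu=4^S$ and $\gamma=\delta/(6\Lambda)$. For each resulting sign vector $s$, put $v_i=\mathbf 1\{s_i=-1\}$.

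For real $\theta$, $y_if_\theta(x_i)\le0$ gives $F_i\le-\gamma$, while $y_if_\theta(x_i)>\delta$ gives $F_i\ge\gamma$. So these vectors suffice. There are at most $[cnS^2\log^2(6\Lambda/\delta)]^S\le e^{c\V}$ of them.

\medskip\noindent\emph{Case (c).}
Here $f_\theta$ may be arbitrarily small on the whole cube. We normalize it by its Taylor coefficients. Let $p$, $K$ and $a(\theta)$ be as in Lemma~\ref{taylor}.

\smallskip\noindent\emph{Step 1: the lower loss.}
Put $\gamma=e^{-2K}(Mn)^{-p}/16$. For $a(\theta)\ne0$, define
\[
\bar f_\theta=\frac{f_\theta}{8e^K|a(\theta)|},\qquad \ell^-_\theta(x,y)=\mathbf 1\{y\bar f_\theta(x)\le-2\gamma\}.
\]
By \eqref{small} with $\eta=1/(Mn)$ and by Assumption~\ref{den},
\[
P(\ell_\theta-\ell^-_\theta)\le\PP\bigl(|f_\theta(X)|<(Mn)^{-p}e^{-K}|a(\theta)|\bigr)\le1/n .
\]
If $a(\theta)=0$, then $f_\theta$ vanishes on the cube by \eqref{big}. We then set $\ell^-_\theta=\ell_\theta=1$, and one vector covers all such $\theta$. We may therefore assume that $a$ does not vanish identically on $|\zeta|<2$.

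\smallskip\noindent\emph{Step 2: a space on which the normalized networks are holomorphic.}
Let $\mathbb B$ be the open ball of radius $2$ in the space of pairs $(\zeta,w)$, where $w$ has the dimension of $a$. Put
\[
Z^\circ=\{(\zeta,t\,a(\theta))\in\mathbb B:\ t\in\CC,\ a(\theta)\ne0\}.
\]
This is a complex manifold of dimension $k=S+1$, with coordinates $(\zeta,t)$. It is the analytic set $\{w\wedge a(\theta)=0\}$ with the analytic set $\{a(\theta)=0\}$ removed. By Lemma~\ref{facts}(i), its closure $Z$ in $\mathbb B$ is analytic of pure dimension $k$.

Let $\mu:\mathcal X\to Z$ be a resolution, as in Lemma~\ref{facts}(ii). It is biholomorphic over $Z^\circ$, and the complement of $\mu^{-1}(Z^\circ)$ is a nowhere dense analytic set. On $Z^\circ$ we have $|t\,a(\theta)|<2$. So, by \eqref{big}, the holomorphic functions
\[
F_i(\zeta,t)=\frac{y_i\,t\,f_\theta(x_i)}{4e^K}+\gamma
\]
are bounded by $1$. By Riemann's extension theorem, they extend holomorphically to $\mathcal X$ with the same bound.

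\smallskip\noindent\emph{Step 3: the volume of this space.}
Apply Lemma~\ref{pert} with the variables $(\re\zeta,\im\zeta,x)$, where $x$ is real and close to $0$. It places $\re f_\theta(x)$ and $\im f_\theta(x)$ in a chain of length at most $cU$ and degree at most $cL$. Differentiate at most $p$ times in $x$, and then set $x=0$. The real and imaginary parts of the entries of $a(\theta)$ are thus polynomials of degree at most $cLp$ in $(\re\zeta,\im\zeta)$ and in the restricted chain. This chain describes the network at the single input $x=0$.

A system of $k$ complex affine equations in $(\zeta,t\,a(\theta))$ is therefore a Pfaffian system in $2k$ real variables. By Lemma~\ref{khov}, it has at most $\nu_0$ nondegenerate solutions, where
\[
\log\nu_0\le c\,[U^2+S\log(SLp)]\le c\V .
\]
On $\mathbb B$ we have $\omega\le25\,\omega_{\rm FS}$. Lemma~\ref{facts}(iii) now gives
\[
\nu:=\int_{\mathcal X}(\mu^*\omega)^k=\int_{Z^\circ}\omega^k\le25^k\nu_0\le e^{c\V}.
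\]

\smallskip\noindent\emph{Step 4: counting.}
Lemma~\ref{count} yields at most $\nu\,[cnk^2\log^2(1/\gamma)]^k$ sign vectors. This is at most $e^{c\V}$, because
\[
\log\log(1/\gamma)\le c\,[U^2+\log(nT\Lambda)+\log\log(eM)].
\]
Let $\theta$ be real, with $|\zeta|\le1/2$ and $a(\theta)\ne0$. For $t=1/(2|a(\theta)|)$, the point $(\zeta,t\,a(\theta))$ has norm at most $1$, and $F_i=y_i\bar f_\theta(x_i)+\gamma$ there. Thus $F_i\le-\gamma$ when $\ell^-_\theta(x_i,y_i)=1$, and $F_i\ge\gamma$ when $\ell_\theta(x_i,y_i)=0$. The vectors $v_i=\mathbf 1\{s_i=-1\}$ therefore suffice. \qed

\subsection*{Auxiliary lemmas}

We begin with the published results that we use. For (i), (iii), (iv) and (v) below, see Chirka (1989). Statement (ii) is Hironaka's theorem; see W{\l}odarczyk (2009).

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(i)] If $A,A'$ are analytic subsets of a complex manifold, the closure of $A\setminus A'$ is the union of the irreducible components of $A$ not contained in $A'$.
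\item[(ii)] For an analytic set $Z$, there are a complex manifold $\mathcal X$ and a proper holomorphic map $\mathcal X\to Z$ that is biholomorphic over the regular part of $Z$. The preimage of that part is dense.
\item[(iii)] (Crofton) For a $k$-dimensional complex submanifold $Z$ of an open subset of projective space, $\int_Z\omega_{\rm FS}^k$ is the mean number of points of $Z$ on a uniformly random subspace of codimension $k$. Almost surely, all these intersections are transversal.
\item[(iv)] (Remmert) The image of a complex manifold under a proper holomorphic map is analytic.
\item[(v)] (Lelong) If an analytic subset $\Gamma$ of a ball of radius $s$ has pure dimension $k$ and contains the centre, then $\int_\Gamma\omega^k\ge s^{2k}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Khovanskii]\label{khov}
Let $O\subset\R^k$ be an open ball, or the product of an open ball and a Euclidean space. Take a Pfaffian chain on $O$ of length $q$ and degree $\alpha\ge1$. A system of $k$ polynomial equations of degree at most $\beta$ in the variables and the chain has at most $2^{q(q+1)/2}[ck(\alpha+\beta)]^{k+q+1}$ nondegenerate solutions in $O$.
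\end{lemma}
\begin{proof}
On $\R^k$, the number is at most $2^{q(q-1)/2}\beta^k[k(\alpha+\beta)]^q$ (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Theorem 3.1). Parametrize the unit ball by $u\mapsto g(u)u$ with $g=(1+|u|^2)^{-1/2}$. Since $\partial_jg=-u_jg^3$, we may put $g$ at the head of the chain. The triple $(q,\alpha,\beta)$ becomes at most $(q+1,2\alpha+5,2\beta)$.
\end{proof}

The next lemma is the counting tool. Its proof combines three known ideas: the rational approximation of the sign by Newman (1964), the counting of separated points by the volume of a graph in Gromov (2003), and the integration by parts of Chern, Levine and Nirenberg (1969). Related coarse counts of zeros of entire maps appear in Buhovsky et al.\ (2024).

\begin{lemma}\label{count}
Let $\mathcal X$ be a complex manifold of dimension $k\ge1$. Let $\mu$ be a proper holomorphic map from $\mathcal X$ to the open ball $\mathbb B$ of radius $2$ about the origin of some $\CC^{k'}$, of rank $k$ on a dense set. Put $\nu=\int_{\mathcal X}(\mu^*\omega)^k$. Let $F_1,\dots,F_m$ be holomorphic on $\mathcal X$ and bounded by $1$, and let $0<\gamma\le1/2$.

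Then there is a set of at most $\nu\,[cmk^2\log^2(1/\gamma)]^k$ vectors in $\{-1,1\}^m$ with the following property. For every $\xi\in\mathcal X$ with $|\mu(\xi)|\le1$, some $s$ in the set has $s_i=\operatorname{sign}F_i(\xi)$ for all $i$ such that $F_i(\xi)$ is real and $|F_i(\xi)|\ge\gamma$. The constant $c$ is absolute; in particular, it does not depend on $k'$.
\end{lemma}
\begin{proof}
\emph{Step 1: separating the two signs.}
Put $j_0=\lceil\log_2(1/\gamma)\rceil$ and
\[
N(u)=\prod_{j=0}^{j_0}(2^{-j}+u),\qquad Q(u)=\frac{N(-u)}{N(u)},\qquad\varphi(u)=\log\bigl(|N(u)|^2+|N(-u)|^2\bigr).
\]
We view $Q$ as a map to the Riemann sphere $\hat\CC$, so that $dd^c\varphi=Q^*\omega_{\rm FS}$. For $u\in[\gamma,1]$, every factor of $Q(u)$ has modulus at most $1$. The factor with $2^{-j}\le u<2^{1-j}$ has modulus at most $1/3$. Hence $|Q|\le1/3$ on $[\gamma,1]$, and $|Q|\ge3$ on $[-1,-\gamma]$.

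For complex $|u|\le1$, one of $\pm u$ has nonnegative real part, so
\[
2^{-j_0(j_0+1)/2}\le\max\{|N(u)|,|N(-u)|\}\le2^{j_0+1}.
\]
The smooth function $\Psi=|\mu|^2+\sum_i[\varphi(F_i)-\min_{|u|\le1}\varphi(u)]$ therefore takes values in $[0,cmj_0^2]$. The form $\Omega=dd^c\Psi$ is the pullback of $\omega+\sum_i\omega_{\rm FS}$ under the proper map
\[
\Phi=(\mu,Q(F_1),\dots,Q(F_m)):\mathcal X\to\mathbb B\times\hat\CC^m .
\]
By Lemma~\ref{facts}(iv) and the rank condition, $\Gamma=\Phi(\mathcal X)$ is analytic of pure dimension $k$.

\smallskip\noindent\emph{Step 2: an upper bound on the volume.}
For $0\le j\le k$, let $\mathcal X_j=\{|\mu|<3/2+j/(2k)\}$. For $j<k$, choose a cutoff $\chi_j=\chi(|\mu|^2)\ge0$ that equals $1$ on $\mathcal X_j$ and has compact support in $\mathcal X_{j+1}$, with $|\chi'|+|\chi''|\le ck^2$. This is possible because $\mu$ is proper. By the Cauchy--Schwarz inequality,
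\[
dd^c\chi_j\le(|\chi'|+|\mu|^2|\chi''|)\,\mu^*\omega\le ck^2\mu^*\omega .
\]
The form $\Upsilon=\Omega^{k-j-1}\wedge(\mu^*\omega)^j$ is closed and positive. Stokes' theorem gives
\[
\int_{\mathcal X_j}\Omega\wedge\Upsilon\le\int\chi_j\,dd^c\Psi\wedge\Upsilon=\int\Psi\,dd^c\chi_j\wedge\Upsilon\le cmj_0^2k^2\int_{\mathcal X_{j+1}}\mu^*\omega\wedge\Upsilon .
\]
After $k$ such steps, $\int_{\mathcal X_0}\Omega^k\le\nu\,(cmj_0^2k^2)^k$.

\smallskip\noindent\emph{Step 3: packing.}
Give $\hat\CC$ the chordal distance $|w-w'|/\sqrt{(1+|w|^2)(1+|w'|^2)}$, and give $\hat\CC^m$ the maximum of these distances. Choose a maximal family $\xi_1,\dots,\xi_I$ in $\{|\mu|\le1\}$ whose images in $\hat\CC^m$ are at mutual distance at least $2/5$.

For each $\xi_l$, rotate the spheres so that its image is $0$. Rotations preserve the distance and $\omega_{\rm FS}$. In the resulting chart, take the open Euclidean ball of radius $1/5$ about $\Phi(\xi_l)$ in $\CC^{k'+m}$. These balls are disjoint, and their preimages lie in $\mathcal X_0$. On each ball, $\omega+\sum_i\omega_{\rm FS}$ is at least half the Euclidean form. Lemma~\ref{facts}(v), applied to $\Gamma$, gives
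\[
I\cdot50^{-k}\le\int_{\mathcal X_0}\Omega^k .
\]

Attach to $\xi_l$ the vector with $s_i=1$ if $|Q(F_i(\xi_l))|<1$, and $s_i=-1$ otherwise. By maximality, the image of any $\xi$ with $|\mu(\xi)|\le1$ is within $2/5$ of the image of some $\xi_l$. The sets $\{|w|\le1/3\}$ and $\{|w|\ge1\}$ are at chordal distance $1/\sqrt5>2/5$, and so are $\{|w|\ge3\}$ and $\{|w|\le1\}$. By Step 1, the vector attached to $\xi_l$ has the required signs.
\end{proof}

\begin{lemma}\label{pert}
Let $\theta_0\in\Theta_J$ and $x_0\in[-1,1]^d$. Let $\theta$ be supported in $J$, and let $(\theta,x)$ be real and within $h\le1$ of $(\theta_0,x_0)$ in the supremum norm. Then every pre-activation $z$, including the output, satisfies
\[
|z(\theta_0,x_0)|\le\Lambda,\qquad|z(\theta,x)-z(\theta_0,x_0)|\le\Lambda h .
\]
Under Assumption~\ref{ana}, the same holds for complex $(\theta,x)$ and $h\le4r$, with $r$ from \eqref{radius}, and the network is holomorphic in that neighbourhood.

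Suppose also that Assumption~\ref{pfa} holds, and that $(\theta,x)$ depends affinely on some real variables and stays in that neighbourhood. Then $\re f_\theta(x)$ and $\im f_\theta(x)$ belong to a Pfaffian chain in those variables, of length at most $cU$ and degree at most $cL$.
\end{lemma}
\begin{proof}
A unit has at most $D'=\min(S,D+1)$ coefficients in $J$. Put $B=8C_BD'$. Suppose that the outputs of layer $l-1$ are bounded by $B^{l-1}$ at $(\theta_0,x_0)$ and move by at most $hB^{l-1}$. Then the pre-activations of layer $l$ are bounded by $C_BD'B^{l-1}$ at $(\theta_0,x_0)$. They move by at most $D'(C_B+h+1)hB^{l-1}\le hB^l/2$. Applying $\sigma$ completes the induction.

In the complex case, $4r\Lambda<\tau/(1+\Lambda)$. So each pre-activation stays in the disc $\Delta_u$ about its value $u$ at $(\theta_0,x_0)$, where $|\sigma'|\le2$, and the same induction applies.

For the last claim, go through the layers in order. For each of the at most $U$ hidden units with a coefficient in $J$, list $\re z$, $\im z$, and the chain of Assumption~\ref{pfa} evaluated at $z$. The other hidden units are constant. End with the real and imaginary parts of the output. By the chain rule this list is a Pfaffian chain, and each layer adds at most $\kappa+1$ to its degree.
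\end{proof}

The following argument goes back to Robertson (1939). See Roytwarf and Yomdin (1997) for related inequalities.

\begin{lemma}\label{rob}
Let $g(s)=\sum_kg_ks^k$ be holomorphic near the closed unit disc. Suppose that $\re g$ changes sign at most $2p$ times on the unit circle. Then $|g(s)|\le7\cdot8^p\sum_{k\le p}|g_k|$ for $|s|\le1/2$.
\end{lemma}
\begin{proof}
Put $A=\sum_{k\le p}|g_k|$, and let $\tilde g$ be $g$ minus its Taylor polynomial of degree $p$. Let $t_1,\dots,t_{2j}$ be the sign changes. The function $V(t)=\pm\prod_l2\sin((t-t_l)/2)$ is a real trigonometric polynomial of degree $j\le p$, with $|V|\le4^j$. Choose its sign so that $V\re g\ge0$ on the circle.

The mean of $V\re\tilde g$ over the circle is zero. So $|V\re g|=V\re g$ has mean at most $4^jA$, and $|V\re\tilde g|$ has mean at most $2\cdot4^jA$.

For a suitable constant $b$ of modulus $1$, the function $h(s)=b\,\tilde g(s)s^{-j}\prod_l(s-e^{it_l})$ equals $V\tilde g$ on the circle. It is holomorphic and $h(0)=0$. Schwarz's integral formula gives $|h|\le6\cdot4^jA$ on $|s|=1/2$. On that circle, $|s^{-j}\prod_l(s-e^{it_l})|\ge2^{-j}$, so $|\tilde g|\le6\cdot8^jA$. The maximum principle completes the proof.
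\end{proof}

\begin{lemma}\label{taylor}
Under Assumptions~\ref{lip}--\ref{pfa}, there are an integer $p\ge1$ and a number $K\ge1$, with
\[
\log p\le cU^2,\qquad\log K\le c\,[U^2+\log(T\Lambda)],
\]
for which the following holds. Let $a(\theta)$ be the vector of Taylor coefficients of $x\mapsto f_\theta(x)$ at $0$, of total degree at most $p$. For complex $\theta$ supported in $J$ and within $2r$ of $\Theta_J$,
\begin{equation}\label{big}
\|f_\theta\|_\infty\le e^K|a(\theta)| .
\end{equation}
For $\theta\in\Theta_J$, $\eta\in(0,1]$ and $X'$ uniform on the cube,
\begin{equation}\label{small}
\PP\bigl(|f_\theta(X')|<\eta^pe^{-K}|a(\theta)|\bigr)\le\eta .
\end{equation}
\end{lemma}
\begin{proof}
For $x,x'$ in the cube, let $g(s)=f_\theta(x+s(x'-x))$.

\smallskip\noindent\emph{Step 1: growth along a segment.}
Fix $s\in[0,1]$. By Lemma~\ref{pert}, $g$ is holomorphic on the disc $|z-s|<2r$, and $\re g$ lies in a chain on this disc of length at most $cU$ and degree at most $cL$. By Lemma~\ref{khov}, for any $u\in\R$, the system
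\[
\re g(z)=u,\qquad|z-s|^2=r^2
\]
has at most $p$ nondegenerate solutions. Here $p$ depends only on the architecture and on $\kappa$, and $\log p\le c(U^2+U\log L)\le cU^2$. Take for $u$ a small regular value of $\re g$ on the circle. This shows that $\re g$ changes sign at most $p$ times there.

Put $b_k(z)=g^{(k)}(z)r^k/k!$ and $A(s)=\sum_{k\le p}|b_k(s)|$. Lemma~\ref{rob} and Cauchy's estimates give
\begin{equation}\label{cauchy}
|b_k(z)|\le7\cdot8^p4^kA(s)\qquad\text{for }|z-s|\le r/4 .
\end{equation}
So $A(s')\le e^{7p}A(s)$ when $|s'-s|\le r/4$. Using at most $5/r$ such steps, we get
\begin{equation}\label{prop}
A(s')\le e^{35p/r}A(s)\qquad\text{for all }s,s'\in[0,1].
\end{equation}
Take $x=0$. The vector $a(\theta)$ has at most $(d+1)^p$ entries, so $A(0)\le(d+1)^{p/2}|a(\theta)|$. Since $|f_\theta(x')|\le A(1)$, we obtain \eqref{big} with $K=cp^2r^{-1}\log(2d)$.

\smallskip\noindent\emph{Step 2: small values along a segment.}
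From now on $\theta$ is real. We claim that
\begin{equation}\label{line}
\operatorname{Leb}\bigl\{s\in[0,1]:|g(s)|<\eta^pe^{-cp^2/r}A(0)\bigr\}\le\eta .
\end{equation}
Split $[0,1]$ into intervals of a common length $h\in[re^{-10p}/2,\,re^{-10p}]$. Consider one of them, with left endpoint $s$. Choose $k\le p$ with $|b_k(s)|\ge A(s)/(p+1)$. By \eqref{cauchy} and the Schwarz lemma, on this interval
\[
|b_k(z)-b_k(s)|\le56\cdot32^pA(s)\,h/r\le A(s)/(2p+2).
\]
So $|b_k|\ge A(s)/(2p+2)$ there.

A subset $E$ of the interval with measure greater than $\eta h$ contains $k+1$ points at mutual distance at least $\eta h/(2p)$. The divided difference of $g$ at these points equals $r^{-k}b_k(\xi)$ for some $\xi$ in the interval. Its modulus is at most $(k+1)(2p/(\eta h))^k\sup_E|g|$. Hence
\[
\sup_E|g|\ge\frac{A(s)}{2(p+1)^2}\Bigl(\frac{\eta h}{2pr}\Bigr)^p\ge\eta^pe^{-cp^2}A(s).
\]
By \eqref{prop}, the set in \eqref{line} therefore fills at most a fraction $\eta$ of each interval, once $c$ is large enough. This proves the claim.

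\smallskip\noindent\emph{Step 3: the reverse of \eqref{big}.}
Take $x=0$ and $\eta=1/2$ in \eqref{line}. This gives $A(0)\le e^{cp^2/r}\|f_\theta\|_\infty$ for every $x'$. Let $P_k$ be the homogeneous part of degree $k\le p$ in the Taylor series of $f_\theta$. Since $b_k(0)=r^kP_k(x')$ and $r^{-k}\le e^{p/r}$, we get $\|P_k\|_\infty\le e^{cp^2/r}\|f_\theta\|_\infty$. For $z$ in the unit torus,
\[
P_k(z)=\frac{2^k}{2\pi}\int_0^{2\pi}P_k\bigl(\re(e^{-it}z)\bigr)e^{ikt}\,dt,
\]
and $\re(e^{-it}z)$ lies in the cube. By Parseval's identity, the coefficients of $P_k$ have Euclidean norm at most $2^k\|P_k\|_\infty$. Summing over $k$ gives
\begin{equation}\label{rev}
|a(\theta)|\le e^{cp^2/r}\|f_\theta\|_\infty .
\end{equation}

\smallskip\noindent\emph{Step 4: from segments to the cube.}
We use rays from a maximum point, as in Brudnyi and Ganzburg (1973). Let $x$ maximize $|f_\theta|$ on the cube, so that $A(0)\ge\|f_\theta\|_\infty$ for every $x'$. In polar coordinates about $x$, we have $X'=x+s(x'-x)$. Here $x'$ is on the boundary of the cube, and $s\in[0,1]$ is independent of $x'$, with density $d\,s^{d-1}\le d$. Apply \eqref{line} with $\eta/d$ in place of $\eta$, and then \eqref{rev}. This gives \eqref{small}, after enlarging the constant in $K$.
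\end{proof}

The last lemma is a standard symmetrization. It combines the two-margin argument of Bartlett (1998) with a quadratic offset, as in Zhivotovskiy and Hanneke (2018).

\begin{lemma}\label{sym}
Let $(\ell^-_\theta,\ell^+_\theta)$ have size at most $N$, let $0<\varsigma\le1/2$, and put $\psi(u)=u-\varsigma u^2$. Then
\[
W=\sup_\theta\bigl[P\psi(\ell^-_\theta-\ell_{\theta^*})-P_n(\ell^+_\theta-\ell_{\theta^*})\bigr]
\]
satisfies $\E e^{\varsigma nW/4}\le N$.
\end{lemma}
\begin{proof}
The suprema below are universally measurable, being suprema of jointly Borel functions. By Jensen's inequality, we may replace $P$ by the average over an independent copy of the sample. Exchanging the $i$th points of the two samples according to independent fair signs $\varepsilon_i$ leaves their joint law unchanged.

Condition on the $2n$ points. Since $\psi$ is nondecreasing on $[-1,1]$, replacing both $\ell^-_\theta$ and $\ell^+_\theta$ by the vector $v$ between them can only increase the expression. Let $u_i,u_i'\in\{-1,0,1\}$ be the values of $v-\ell_{\theta^*}$ on the $i$th pair. That pair contributes
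\[
\varepsilon_i(u_i'-u_i)\Bigl(1-\frac\varsigma2(u_i+u_i')\Bigr)-\frac\varsigma2(u_i^2+u_i'^2)
\]
to $n$ times the expression. If $u_i\ne u_i'$, then $|u_i+u_i'|\le1$. So the squared coefficient of $\varepsilon_i$ is at most $\frac{25}8(u_i^2+u_i'^2)$. By $\cosh t\le e^{t^2/2}$, the exponential moment of order $\varsigma/4$ of the sum is at most $1$. Summing over the $N$ vectors $v$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{b98} Bartlett, P.L. (1998). The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory} 44.
\bibitem{bhlm} Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.
\bibitem{bw} Bartlett, P.L., Williamson, R.C. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. \emph{Neural Comput.} 8.
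\bibitem{bg} Brudnyi, Yu.A., Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.
\bibitem{bpp} Buhovsky, L., Polterovich, I., Polterovich, L., Shelukhin, E., Stojisavljevi\'c, V. (2024). Persistent transcendental B\'ezout theorems. \emph{Forum Math. Sigma} 12.
\bibitem{ca} Ch\'erief-Abdellatif, B.-E. (2020). Convergence rates of variational inference in sparse deep learning. \emph{ICML}.
\bibitem{cln} Chern, S.S., Levine, H.I., Nirenberg, L. (1969). Intrinsic norms on a complex manifold. In \emph{Global Analysis}. Univ. Tokyo Press.
\bibitem{ch} Chirka, E.M. (1989). \emph{Complex Analytic Sets}. Kluwer.
\bibitem{dgl} Devroye, L., Gy\"orfi, L., Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\bibitem{gv} Gabrielov, A., Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}. Kluwer.
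\bibitem{gr} Gromov, M. (2003). On the entropy of holomorphic maps. \emph{Enseign. Math.} 49.
\bibitem{km} Karpinski, M., Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54.
\bibitem{kh} Khovanskii, A.G. (1991). \emph{Fewnomials}. American Mathematical Society.
\bibitem{kok} Kim, Y., Ohn, I., Kim, D. (2021). Fast convergence rates of deep neural networks for classification. \emph{Neural Networks} 138.
\bibitem{ks} Koiran, P., Sontag, E.D. (1997). Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.} 54.
\bibitem{m24} Mai, T.T. (2024). Misclassification bounds for PAC-Bayesian sparse deep learning. arXiv preprint, May 2024.
\bibitem{ma} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem{mn} Massart, P., N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{Ann. Statist.} 34.
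\bibitem{ne} Newman, D.J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11.
\bibitem{pr} Polson, N.G., Ro\v ckov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{NeurIPS}.
\bibitem{ro} Robertson, M.S. (1939). The variation of the sign of $V$ for an analytic function $U+iV$. \emph{Duke Math. J.} 5.
\bibitem{ry} Roytwarf, N., Yomdin, Y. (1997). Bernstein classes. \emph{Ann. Inst. Fourier} 47.
\bibitem{wy} Wang, C., Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.
\bibitem{wl} W{\l}odarczyk, J. (2009). Resolution of singularities of analytic spaces. \emph{Proc. G\"okova Geometry-Topology Conference 2008}.
\bibitem{zsz} Zhang, Z., Shi, L., Zhou, D.-X. (2025). Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.
\bibitem{zh} Zhivotovskiy, N., Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.} 742.
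\end{thebibliography}

\end{document}
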